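# SAMPLE COMPLEXITY OF TAIL PROBABILITY ESTIMATION UNDER ASSUMPTIONS THAT ARE CONVEX ON PROBABILITY PAPER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many independent samples of a real random variable $X$ with a density are needed to estimate $p_x=\mathbb P(X>x)$ within relative error $\delta$ with probability $1-\delta_0$. The result covers every distributional assumption whose probability plots form a convex set, on normal, exponential, Weibull, Gumbel or any similarly regular probability paper. Let $D$ be the infimum of the Chernoff information between two laws that satisfy the assumption but share no acceptable estimate. The minimax sample size is $(1+o(1))\log(1/\delta_0)/D$ as $\delta_0$ and $D$ tend to zero, uniformly in the assumption, $x$ and $\delta$. No smoothness, compactness or dimension condition is imposed on the class of laws. As an application, we consider Fréchet-type tails whose local tail index approaches an unknown limit within a known monotone envelope. In the worst case, extrapolation saves a power of the rare-event probability over naive counting if and only if the envelope is $O(1/\log x)$.

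## 1 INTRODUCTION

Risk assessment in finance, insurance and engineering often requires a probability $p_x=\mathbb P(X>x)$ so small that the event is absent from the data. Counting exceedances takes on the order of $1/p_x$ samples, and any saving has to come from an assumption about the law of $X$.

Ahn et al. (2025) ask how large this saving is under various assumptions. They analyze standard estimators one model at a time and obtain sufficient sample sizes of order $\log(1/p_x)$ or $\log^2(1/p_x)$ for Gaussian, exponential and Pareto data. They also observe that estimators based on extreme value theory (EVT) can lose to counting, and leave a theoretical study of this issue open. The analysis of a particular estimator cannot tell whether such a failure is due to the estimator or to the assumption. The underlying question is how many samples the best possible estimator needs under a given assumption.

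In this paper, we answer that question by one formula for a large family of assumptions. Tail assumptions are often statements about a probability plot: it is straight, its slope settles down at a given rate, or its curvature is bounded or has a given sign. Each such statement defines a convex set of plots. For every assumption of this kind on a regular probability paper, Theorem 1 gives the minimax sample size

$$N=(1+o(1))\,\frac{\log(1/\delta_0)}{D}\qquad(\delta_0,D\to0),$$

where $D$ is the Chernoff information of the hardest pair of laws. Estimating over the whole class, which may be infinite-dimensional, thus costs no more than distinguishing two of its members, even in the leading constant. The convergence is uniform, so the threshold and the assumption may vary arbitrarily with $\delta_0$. For all $\delta_0\le1/8$ and $D\le1$, the formula holds up to constant factors.

The closest earlier results concern classes that are closed under ordinary mixing. Building on Le Cam (1973), Donoho and Liu (1991) show that two-point bounds give the minimax rates for linear functionals over such classes. Juditsky and Nemirovski (2009) prove nonasymptotic constant-factor versions that include Gaussian and Poisson observations. Polyanskiy and Wu (2019) develop a general duality and extend it to exponential families.

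Closure under mixing, however, obstructs extrapolation. Mixing in a fraction $O(p_x)$ of a law under which $\{X>x\}$ is common changes $p_x$ by a constant factor and is undetectable with $o(1/p_x)$ samples. The classes studied here are in general not closed under mixing, and replacing them by their convex hulls can raise the sample complexity from polylogarithmic to order $1/p_x$. To our knowledge, the tightness of the two-point bound for them was not known even up to constants.

Within EVT, minimax bounds for particular second-order classes are due to Hall and Welsh (1984), Drees (2001) and Novak (2014). Gösgens et al. (2026) study optimal error exponents for the tail index. Our application is to von Mises classes with an arbitrary monotone envelope. A power-law envelope gives a polylogarithmic sample size, whose constant we compute. An envelope asymptotic to $b/\log x$ gives a power of $1/p_x$, with an explicit exponent, and slower logarithmic decay leaves the naive exponent unchanged. The borderline $1/\log x$ is familiar from the accuracy of EVT approximations (Anderson 1978); here it governs all estimators.

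Section 2 introduces the setting, and Section 3 proves the main theorem. Sections 4 and 5 apply it to parametric families and to the Fréchet domain of attraction. Section 6 concludes.

## 2 BACKGROUND

Fix an open interval $I$ and a threshold $x\in I$. An *assumption* is a class $\mathcal P$ of laws on $I$ that have densities and whose distribution functions satisfy $0<F<1$ on $I$. For $\delta,\delta_0\in(0,1)$, its *sample complexity* $N$ is the least $n$ for which some estimator $\hat p_n$, possibly randomized and based on $n$ i.i.d. samples, satisfies

$$\mathbb P\big(|\hat p_n-p_x|>\delta p_x\big)\le\delta_0\quad\text{under every }P\in\mathcal P.\tag{1}$$

Put $\eta=\frac12\log\frac{1+\delta}{1-\delta}$. Two laws are *separated* if their values of $\log p_x$ differ by more than $2\eta$. Equivalently, their intervals $[(1-\delta)p_x,(1+\delta)p_x]$ of acceptable estimates are disjoint.

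### 2.1 Probability Papers

A *probability paper* is a reference distribution function $\Phi$ whose density $\varphi$ is positive and $C^2$ on an open interval and zero elsewhere. Write $J=(\Phi^{-1})'$. The paper is *regular* if its Mills ratio $M=(1-\Phi)/\varphi$ is convex and, for some $\kappa<\infty$,

$$|(\log J)^{(i)}(s)|\le\kappa\min(s,1-s)^{-i},\qquad i=1,2,\quad 0<s<1.\tag{2}$$

The case $i=1$ is the condition of Csörgő and Révész (1978). Condition (2) holds whenever $\min(\Phi,1-\Phi)^i|\varphi^{(i)}|/\varphi^{i+1}$ is bounded for $i=1,2$. Direct differentiation verifies this for the following papers, whose Mills ratios are visibly convex.

| Paper | $M(z)$ |
|---|---|
| Generalized Pareto with fixed shape $\xi$ (uniform: $\xi=-1$; exponential: $\xi=0$) | $1+\xi z$ |
| Normal | $\int_0^\infty e^{-zt-t^2/2}\,dt$ |
| Logistic | $1+e^{-z}$ |
| Weibull, $\Phi(z)=1-\exp(-e^z)$ | $e^{-z}$ |
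| Gumbel, $\Phi(z)=\exp(-e^{-z})$ | $\sum_{k\ge0}e^{-kz}/(k+1)!$ |

The *plot* of a law $P$ is $u_P=\Phi^{-1}\circ F_P$. We call $\mathcal P$ *convex on the paper* $\Phi$ if $\{u_P:P\in\mathcal P\}$ is a convex set of functions. This property is preserved by increasing changes of the horizontal axis and by the restriction $p_x\ge p$. On uniform paper it is closure under mixing. On exponential paper it is convexity of the set of hazard rates.

### 2.2 Divergences

Let $\mathrm{kl}(r,f)=r\log(r/f)-r+f$. For laws $R,P$ with densities $r,f$, the relative entropy is $\mathsf K(R\|P)=\int\mathrm{kl}(r,f)$. We use the elementary inequalities

$$\frac{(r-f)^2}{2(r+f)}\le(\sqrt r-\sqrt f)^2\le\mathrm{kl}(r,f),\qquad r\log a\le\mathrm{kl}(r,f)+af\quad(a\ge1).\tag{3}$$

By the triangle inequality in $L^2$, for every set $W$,

$$\sqrt{P(W)}\le\sqrt{R(W)}+\Big(\int_W\mathrm{kl}(r,f)\Big)^{1/2}.\tag{4}$$

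For laws $P,Q$ with densities $f,g$, the information of Chernoff (1952), in its variational form, and the Bhattacharyya distance are

$$\mathsf C(P,Q)=\inf_R\max\{\mathsf K(R\|P),\mathsf K(R\|Q)\},\qquad \mathsf B(P,Q)=-\log\int\sqrt{fg}.$$

The minimum over $R$ of $\mathsf K(R\|P)+\mathsf K(R\|Q)$ is $2\mathsf B$, so $\mathsf B\le\mathsf C\le2\mathsf B$. Finally, define

$$D=\inf\{\mathsf C(P,Q):P,Q\in\mathcal P\text{ are separated}\}.$$

## 3 SAMPLE COMPLEXITY UNDER CONVEX ASSUMPTIONS

**Theorem 1.** Let $\mathcal P$ be convex on a regular paper with constant $\kappa$. Let $x\in I$ and $\delta\in(0,1)$, and suppose that $0<D\le1$.

(a) There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $\delta_0\le1/8$,

$$\frac{\log(1/\delta_0)}{6D}\le N\le C_\kappa\frac{\log(1/\delta_0)}{D}.$$

(b) For each $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$ and $\kappa$, such that whenever $\delta_0\le c$ and $D\le c$,

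$$(1-\varepsilon)\frac{\log(1/\delta_0)}D\le N\le(1+\varepsilon)\frac{\log(1/\delta_0)}D.$$

The proof occupies the rest of this section.

### 3.1 Lower Bound

We need a version of the classical change-of-measure bound that is uniform over pairs of laws.

**Lemma 2.** For each $\varepsilon>0$ there is $K_\varepsilon$ such that, if $\mathsf C(P,Q)<\lambda\le1$, then for all $n$,

$$\int\min(f^{\otimes n},g^{\otimes n})\ge\exp\{-(1+\varepsilon)n\lambda-K_\varepsilon\}.$$

*Proof.* Choose $R$ with $\mathsf K(R\|P),\mathsf K(R\|Q)\le\lambda$. For large $a$, let $W=\{r>a\min(f,g)\}$. Since $\mathrm{kl}(r,f)\ge r(\log(r/f)-1)$, we have $R(W)=O(\lambda/\log a)$. By (4), $P(W)=O(\lambda)$. Hence

$$\int_Wr\log(f/r)\le2\int_W\sqrt{rf}=O(\lambda/\sqrt{\log a}).$$

Under $R(\cdot\mid W^c)$, the mean of $\log(r/f)$ is therefore at most $(1+O(1/\sqrt{\log a}))\lambda$. Its second moment is at most $C_a\lambda$, because $z\log^2z/(z\log z-z+1)$ is bounded on $[0,a]$. The same holds for $\log(r/g)$.

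By Chebyshev's inequality, with probability at least $1/2$ under $R(\cdot\mid W^c)^{\otimes n}$, both $n$-sample log-likelihood ratios are at most

$$t=(1+O(1/\sqrt{\log a}))n\lambda+2\sqrt{C_an\lambda}.$$

The integral in the statement is thus at least $\frac12R(W^c)^ne^{-t}$. Take $a$ large and use $2\sqrt{C_an\lambda}\le\varepsilon n\lambda/2+2C_a/\varepsilon$. □

If (1) holds and $P,Q$ are separated, then $2\delta_0\ge\int\min(f^{\otimes n},g^{\otimes n})$. Lemma 2, with $\lambda\downarrow D$, gives the lower bound in Theorem 1(b). The standard inequality $\int\min(f^{\otimes n},g^{\otimes n})\ge\frac12e^{-2n\mathsf B}$ gives $2ND\ge\log(1/(4\delta_0))$, and hence the lower bound in (a).

### 3.2 An Averaging Lemma

The next lemma is the main step. If a data set can plausibly have come from either of two *random* laws, then suitable averages of their plots give two *fixed* laws that are almost as hard to distinguish.

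**Lemma 3.** For all $\varepsilon>0$ and $\kappa$, there is $\ell_0$ with the following property. Let $\Phi$ satisfy (2), let $\ell\ge\ell_0$, and let $n\ge\ell_0\ell$. Let $\{P_\theta\}$ be a finite family of laws as in Section 2, with plots $u_\theta$. Let $\Pi$ be the joint law of $(\theta,\mathbf X)$ when $\theta$ has some prior and $\mathbf X=(X_1,\dots,X_n)$ is i.i.d. from $P_\theta$.

Suppose that $\mathbb Q$ is a law of $(\theta_0,\theta_1,\mathbf X)$ that is invariant under permutations of $\mathbf X$, and that the law of each $(\theta_i,\mathbf X)$ under $\mathbb Q$ is at most $e^\ell\,\Pi$. Then there is a probability law $\nu$, carried by the pairs $(\theta_0,\theta_1)$ of positive $\mathbb Q$-probability, such that the laws $P_i^*$ with plots $\mathbb E_\nu u_{\theta_i}$ satisfy

$$\mathsf C(P_0^*,P_1^*)\le(1+\varepsilon)\ell/n.$$

For ordinary mixtures, this follows from the entropy argument of Csiszár (1984). Our task is to make the average of the plots nearly agree with the ordinary mixture, which we do by revealing a small part of the data. Knowing the distribution functions to sampling accuracy is not enough, since the resulting errors add up over the $\log n$ scales of the tail. We also need one further observation to be almost uninformative about them. This second device is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

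*Proof.* Put $\lambda=\ell/n$. Fix a large integer $a$, and take $\ell$ and $n/\ell$ sufficiently large in terms of $a$ and $\kappa$. Implied constants depend only on $\kappa$. We show that $\mathsf C(P_0^*,P_1^*)\le(1+O(1/\sqrt{\log a}))\lambda$.

*Step 1: a partition built from a pilot sample.* Let $q$ be the least multiple of $a^{24}$ with $q\ge\ell$, and put $n_j=q\lceil j^{3/2}\rceil$. Let $j_0=a^4$, let $j_1$ be the largest $j$ with $2n_j\le n/a$, and put $k=2n_{j_1}-1\asymp n/a$. For $j_0\le j\le j_1$, let $t_j$ be the $n_j$-th smallest of $X_1,\dots,X_k$, and put $s_j=n_j/(k+1)$. Then $s_{j_1}=1/2$ and

$$s_j\asymp a\lambda j^{3/2},\qquad s_{j+1}-s_j\asymp s_j/j,\qquad s_{j_0}\asymp a^7\lambda.$$

The intervals $(t_j,t_{j+1}]$, $j_0\le j<j_1$, are the *inner cells*. Divide the part of $I$ below $t_{j_0}$ into $a^{24}$ *outer cells*, using the pilot order statistics whose ranks are multiples of $g=n_{j_0}/a^{24}$.

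Make the mirror-image construction above the pilot median $t_{j_1}$, with $1-F$ in place of $F$. Since (2) is symmetric, we write formulas for the lower half only. All events, sums and unions include both halves.

Consider the following two events.

- (E1) For $i=0,1$ and all $j$, we have $|F_{\theta_i}(t_j)/s_j-1|\le j^{-2/3}$ and $F_{\theta_i}(t_{j+1})-F_{\theta_i}(t_j)\le2(s_{j+1}-s_j)$.
- (E2) Each outer cell contains at most $2ns_{j_0}/a^{24}$ of the points $X_{k+1},\dots,X_n$.

Under $\Pi$, the $F_\theta(t_j)$ are uniform order statistics. By binomial Chernoff bounds, a sum of $d$ uniform spacings has relative deviation above $y\le1$ with probability $O(e^{-cdy^2})$. The conditions in (E1) for a single $\theta$ therefore fail with $\Pi$-probability $O(\sum_{j\ge a^4}e^{-c\ell j^{1/6}})\le e^{-2\ell}$. Hence (E1) fails with $\mathbb Q$-probability at most $2e^{-\ell}$.

Under $\mathbb Q$, the ranks of $\mathbf X$ form a uniform permutation. Each count in (E2) is thus beta-binomial, with mean $\mu=(n-k)g/(k+1)\ge g$ and variance at most $\mu+\mu^2/g$. By Chebyshev's inequality, (E2) fails with probability at most $4a^{24}/g$, which is small for large $\ell$.

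Round the values of $F_{\theta_0}$ and $F_{\theta_1}$ at the endpoints of the outer cells down to multiples of $a^{-9}\lambda$. On (E1), the vector of rounded values has at most $K$ possibilities, where $K$ depends only on $a$. Some value of this vector therefore occurs together with (E1) and (E2) with probability at least $1/(2K)$. Let $\mathbb Q'$ be $\mathbb Q$ conditioned on that event. It is invariant under permutations of $X_{k+1},\dots,X_n$, and under it each $(\theta_i,\mathbf X)$ has law at most $2Ke^\ell\,\Pi$.

*Step 2: revealing more data.* Work under $\mathbb Q'$, and put $\xi_{ij}=J(F_{\theta_i}(t_j))/J(s_j)$. By (2) and (E1), $\xi_{ij}=1+O(j^{-2/3})$. With $\mathcal F_m=\sigma(X_1,\dots,X_m)$, define

$$V_m=\sum_{i,j}\mathbb E\Big[\big(\mathbb E[\xi_{ij}\mid\mathcal F_{m+1}]-\mathbb E[\xi_{ij}\mid\mathcal F_m]\big)^2\,\Big|\,\mathcal F_m\Big].$$

Orthogonality of martingale increments gives

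$$\sum_{m=k}^{2k-1}\mathbb EV_m\le\sum_{i,j}\operatorname{Var}\xi_{ij}=O\Big(\sum_jj^{-4/3}\Big)=O(1).$$

Choose $m\in[k,2k)$ with $\mathbb EV_m=O(1/k)$. With probability at least $3/4$, we have $V_m=O(1/k)=O(a\lambda/\ell)$, so $V_m\le\lambda/a$. Also with probability at least $3/4$, the density of $\mathbb Q'$ relative to $\Pi$ on $\mathcal F_m$ is at least $1/4$.

Fix values of $X_1,\dots,X_m$ with both properties, outside the null sets on which almost sure statements fail. The cells are now fixed. From here on, $\mathbb E$ refers to the resulting conditional law, and $\nu$ is the conditional law of $(\theta_0,\theta_1)$.

Let $R$, with density $r$, be the conditional law of $X_{m+1}$. It does not depend on $i$. By (E2) and exchangeability,

$$R(\text{each outer cell})=O(a^{-17}\lambda).\tag{5}$$

Fix $i$ and drop it from the notation. Let $R_\theta$, with density $r_\theta$, be the law of $X_{m+1}$ given also $\theta=\theta_i$, so that $r=\mathbb Er_\theta$. Let $\bar P$ be the ordinary mixture, with density $\bar f=\mathbb Ef_\theta$.

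The conditional law of $(\theta,X_{m+1},\dots,X_n)$ is at most $8Ke^\ell$ times its counterpart under $\Pi$, so their relative entropy is at most $\ell+\log(8K)$. Apply the chain rule, superadditivity of relative entropy with respect to a product measure, and joint convexity. This gives

$$\mathsf K(R\|\bar P)\le\mathbb E\,\mathsf K(R_\theta\|P_\theta)\le\frac{\ell+\log(8K)}{n-m}\le(1+O(1/a))\lambda.\tag{6}$$

It remains to replace $\bar P$ by $P^*$. The distribution function $F^*=\Phi(\mathbb Eu_\theta)$ lies pointwise between the smallest and largest $F_\theta$ in the support of $\nu$. Its density is

$$f^*=\mathbb E\Big[f_\theta\frac{J(F_\theta)}{J(F^*)}\Big]=:(1+\beta)\bar f,\tag{7}$$

where we set $\beta=0$ on $\{\bar f=0\}$.

*Step 3: the inner cells.* By (2), for $s\le1/2$ and $|y|\le1/4$,

$$\Phi^{-1}(s+sy)=\Phi^{-1}(s)+sJ(s)\big(y+O(y^2)\big),\qquad \frac{J(s+sy)}{J(s)}=1+c_sy+O(y^2),$$

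with $|c_s|\le\kappa$. The first expansion gives $F^*(t_j)=\mathbb EF_\theta(t_j)+O(s_jj^{-4/3})$. The second then gives $J(F^*(t_j))/J(s_j)=\mathbb E\xi_j+O(j^{-4/3})$.

Across the $j$-th inner cell, each $F_\theta$ increases by $O(s_j/j)$. Hence each $u_\theta$, and so also $\mathbb Eu_\theta$, increases by $O(J(s_j)s_j/j)$. It follows that $F^*$ increases by $O(s_j/j)$. Thus $J(F_\theta)$ and $J(F^*)$ vary by factors $1+O(1/j)$ on the cell. With $\tilde\xi_j=\xi_j-\mathbb E\xi_j$, we obtain throughout the cell

$$J(F_\theta)/J(F^*)=1+\tilde\xi_j+O(1/j).$$

As $\tilde\xi_j=O(j^{-2/3})=O(1/a)$, equation (7) yields $\beta=O(1/a)$ and

$$f^*-\bar f=\mathbb E[r_\theta\tilde\xi_j]+\mathbb E[(f_\theta-r_\theta)\tilde\xi_j]+O(\bar f/j).\tag{8}$$

For each term on the right, we bound its square divided by $\bar f+r$, integrated over all inner cells.

By Bayes' formula, $\mathbb E[r_\theta(t)\tilde\xi_j]/r(t)$ is the change in the conditional mean of $\xi_j$ on observing $X_{m+1}=t$. The first term therefore contributes at most $V_m\le\lambda/a$.

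For the second term, the Cauchy–Schwarz inequality gives

$$\frac{\big(\mathbb E[(f_\theta-r_\theta)\tilde\xi_j]\big)^2}{\bar f+r}\le O(a^{-2})\,\mathbb E\frac{(f_\theta-r_\theta)^2}{f_\theta+r_\theta}.$$

Its contribution is $O(\lambda/a^2)$ by (3) and (6).

By (E1), the third term contributes $O(\sum_{j\ge a^4}a\lambda j^{1/2}j^{-2})=O(\lambda/a)$.

Altogether, $\int_{\rm inner}\beta^2\bar f^2/(\bar f+r)=O(\lambda/a)$. Where $r\le2\bar f$, we have $\bar f+r\le9\bar f^2/(\bar f+r)$. Elsewhere, $\bar f+r\le9(r-\bar f)^2/(\bar f+r)$, and we use $\beta=O(1/a)$, (3) and (6). Therefore

$$\int_{\rm inner}(\bar f+r)\beta^2=O(\lambda/a).\tag{9}$$

*Step 4: the outer cells.* Call an outer cell *steep* if the rounded values of $F_\theta$ at its two ends differ. The rounded values are monotone multiples of $a^{-9}\lambda$ of size $O(a^7\lambda)$. So there are $O(a^{16})$ steep cells, and by (5) their total $R$-mass is $O(\lambda/a)$.

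On any other outer cell, all the $F_\theta$, and hence $F^*$, take values in a single interval $[v,v+a^{-9}\lambda]$. Call the cell *low* if $v<\lambda/a$. The low cells have total $\bar P$-mass $O(\lambda/a)$. By the last inequality in (3) and by (6), their $R$-mass is $O(\lambda/\log a)$. On the outer cells that are neither steep nor low, (2) and (7) give $\beta=O(a^{-8})$.

Let $W$ be the union of the cells that are steep or low for $i=0$ or for $i=1$. Then

$$R(W)=O(\lambda/\log a).\tag{10}$$

The outer cells have total mass $O(a^7\lambda)$ under both $\bar P$ and $R$. Hence

$$\int_{{\rm outer}\setminus W}(\bar f+r)|\beta|=O(\lambda/a).\tag{11}$$

The rounding at $t_{j_0}$ shows that $P^*({\rm outer})-\bar P({\rm outer})=O(a^{-9}\lambda)$. With (11), this gives

$$P^*(W)=\bar P(W)+O(\lambda/a).\tag{12}$$

*Step 5: conclusion.* Outside $W$ we have $\beta=O(1/a)$ and

$$\mathrm{kl}(r,f^*)-\mathrm{kl}(r,\bar f)=(\bar f-r)\beta+O(r\beta^2).$$

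By the Cauchy–Schwarz inequality, (3), (6), (9) and (11), the integral of this difference over $W^c$ is $O(\lambda/\sqrt a)$. On $W$, relations (4), (6), (10) and (12) give

$$P^*(W)\le\int_W\mathrm{kl}(r,\bar f)+O(\lambda/\sqrt{\log a}).$$

Adding these estimates and using $\mathrm{kl}(0,f^*)=f^*$ and (6), we find

$$\int\mathrm{kl}(r\mathbf 1_{W^c},f^*)\le\big(1+O(1/\sqrt{\log a})\big)\lambda.$$

Put $R^*=R(\cdot\mid W^c)$ and $z=R(W^c)=1-O(\lambda)$. The left side equals $z\mathsf K(R^*\|P^*)+\mathrm{kl}(z,1)$, which is at least $z\mathsf K(R^*\|P^*)$. The law $R^*$ is the same for $i=0$ and $i=1$, so the required bound on $\mathsf C(P_0^*,P_1^*)$ follows. □

### 3.3 Upper Bound

We use the minimax theorem of statistical decision theory (Le Cam 1986, Chapter 2; Strasser 1985). For a dominated family, a compact metric decision space and a bounded lower semicontinuous loss, a randomized minimax rule exists. Its maximal risk equals the supremum of the Bayes risks over finitely supported priors. Here the decision space is $[0,2]$, and the loss is the indicator of the open set of unacceptable estimates.

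*Proof of the upper bounds in Theorem 1.* Take $\ell_0$ from Lemma 3 and put $\ell=\max\{\ell_0,\log(2/\delta_0)\}$. Suppose that $n\ge\ell_0\ell$ and that no estimator satisfies (1). We show that $nD\le(1+\varepsilon)\ell$.

Some finitely supported prior on $\mathcal P$ has Bayes risk $\bar e>\delta_0$. Let $\Pi$ be the corresponding joint law. Let $e(\mathbf X)$ be the least posterior error probability, so that $\mathbb E_\Pi e(\mathbf X)=\bar e$. Write $[l_\theta,b_\theta]$ for the interval of acceptable estimates under $P_\theta$.

When $e(\mathbf X)>0$, let $b$ be the smallest number such that $\Theta_0=\{\theta:b_\theta\le b\}$ has posterior mass at least $e(\mathbf X)/2$. The set $\{\theta:b_\theta<b\}$ has mass below $e(\mathbf X)/2$, while the estimate $b$ has posterior error at least $e(\mathbf X)$. Hence $\Theta_1=\{\theta:l_\theta>b\}$ also has mass at least $e(\mathbf X)/2$. Every member of $\Theta_0$ is separated from every member of $\Theta_1$.

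Define $\mathbb Q$ as follows. Draw $\mathbf X$ with density $e(\mathbf X)/\bar e$ relative to its law under $\Pi$. Then draw $\theta_0$ and $\theta_1$ independently from the posterior conditioned on $\Theta_0$ and on $\Theta_1$, respectively. This law is permutation invariant. The law of $(\theta_i,\mathbf X)$ has density at most $2/\bar e\le e^\ell$ relative to $\Pi$. Lemma 3 thus gives laws $P_0^*,P_1^*$ with $\mathsf C(P_0^*,P_1^*)\le(1+\varepsilon)\ell/n$. Both belong to $\mathcal P$ by convexity.

To see that they are separated, put $\bar\Phi=1-\Phi$ and $\chi(z)=\bar\Phi^{-1}(e^{-2\eta}\bar\Phi(z))>z$. Every pair in the support of $\nu$ satisfies $u_{\theta_0}(x)>\chi(u_{\theta_1}(x))$. Differentiation gives

$$\chi'(z)=\frac{M(\chi(z))}{M(z)},\qquad(\log\chi')'(z)=\frac{M'(\chi(z))-M'(z)}{M(z)}\ge0,$$

so $\chi$ is convex. By Jensen's inequality, $\mathbb E_\nu u_{\theta_0}(x)>\chi(\mathbb E_\nu u_{\theta_1}(x))$. Thus $P_0^*$ and $P_1^*$ are separated, and $nD\le(1+\varepsilon)\ell$.

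We have shown that

$$N\le1+\ell\max\{\ell_0,(1+\varepsilon)/D\}.$$

Taking $\varepsilon=1$ gives (a). Taking $\varepsilon$ small, and then $\delta_0$ and $D$ small, gives (b). □

**Remark 1 (Several candidate assumptions).** Suppose that $\mathcal P$ is a union of $k$ classes that are convex on the same regular paper. Condition $\mathbb Q$ on the most likely pair of classes before applying Lemma 3. The upper bounds then hold with $\log(k^2/\delta_0)$ in place of $\log(1/\delta_0)$, where $D$ is computed over the union.

**Remark 2 (Convexity cannot simply be dropped).** Let $\delta\le1/2$ and $\delta_0\le1/8$, and let $p$ be small. Let one law be uniform on $(0,x)$ apart from a tail of mass $p$. Let the others have a tail of the same shape and mass $4p$. Give them a body proportional to $1\pm\frac12$ on the two halves of each of $k$ equal subintervals, in either order, with $k$ arbitrary. Then $D$ is bounded away from zero. With random orders and $k\to\infty$, however, these bodies become indistinguishable from the uniform one. Hence $N$ is at least of order $1/p$.

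## 4 PARAMETRIC FAMILIES

Gaussian laws have affine plots on normal paper. Exponential laws have linear plots on exponential paper, as do the logarithms of Pareto variables with known scale. These families give a simple check on the formula. Restrict each to $p_x\ge p$, and write $L=\log(1/p)$.

**Proposition 4.** Fix $\delta$ and let $p,\delta_0\to0$. Then $N/\log(1/\delta_0)$ is asymptotic to

- $4L/\eta^2$ for Gaussian laws with unknown mean and known variance;
- $4L^2/\eta^2$ for Gaussian laws with both parameters unknown;
- $2L^2/\eta^2$ for exponential laws, and for Pareto laws with known scale.

*Proof.* By invariance, we may standardize the member of a pair that has the smaller tail probability. Then $\mathsf C\to0$ forces the other member to converge to it. In that limit, $\mathsf C$ is asymptotic to one eighth of the squared Fisher distance: use $\mathsf B$ for the lower bound and the parameter midpoint for the upper bound.

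In the Gaussian case, let the plots be $t$ and $(1-s)t-\mu$, so that $\mathsf C\sim(\mu^2+2s^2)/8$. The standardized threshold satisfies $z\le z_p\sim\sqrt{2L}$. The normal hazard rate $H$ is increasing, with $H(z)\sim z$ as $z\to\infty$. Separation implies

$$4\eta^2<H(z)^2(\mu+sz)^2\le H(z)^2(1+z^2/2)(\mu^2+2s^2).$$

This gives $D\ge(1-o(1))\eta^2/(4L^2)$. When $s=0$, the first inequality gives $D\ge(1-o(1))\eta^2/(4L)$. Both bounds are attained asymptotically at $z=z_p$, with $\mu=0$, $s\sim\eta/L$ and with $\mu\sim2\eta/z_p$, respectively.

For exponential rates $\alpha>\alpha'$, separation gives $\log(\alpha/\alpha')>2\eta/L$, and this is asymptotically attainable at $\alpha x=L$. Hence $D\sim\eta^2/(2L^2)$. Theorem 1(b) completes the proof. □

The leading constants in Propositions 1, 3 and 4 of Ahn et al. (2025) are therefore optimal among all estimators, up to replacing $\log(1+\delta)$ by $\eta$.

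## 5 FRÉCHET MAXIMUM DOMAIN OF ATTRACTION

Let $X>1$, and let $h$ and $S$ be the hazard rate and survival function of $\log X$. Thus $h(y)$ is the local tail index of $X$ at $e^y$. The von Mises condition for the Fréchet domain says that $h$ has a positive finite limit.

Fix $\underline\alpha\in(0,1)$ and a nonincreasing envelope $A:[0,\infty)\to(0,\underline\alpha)$ that tends to zero. Let $\mathcal P_A$ consist of the laws for which

$$|h(y)-\alpha|\le A(y)\ \text{ for almost all }y>0,\quad\text{for some }\alpha\in[\underline\alpha,1].$$

Any other upper bound on $\alpha$ reduces to $1$ on replacing $X$ by a power of $X$. The class is convex on exponential paper.

Put $\tau=\log x$. The smallest value of $p_x$ in the class is $p=\exp(-\tau-\int_0^\tau A)$, and $L=\log(1/p)\sim\tau$. For fixed $\delta$ and $\delta_0$, counting needs on the order of $1/p$ samples over this class.

We use two identities, which follow from writing densities as $hS$:

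$$\mathsf K(R\|P)=\int S_R\,\mathrm{kl}(h_R,h_P),\qquad 1-e^{-\mathsf B(P_0,P_1)}=\frac12\int(\sqrt{h_0}-\sqrt{h_1})^2\sqrt{S_0S_1}.\tag{13}$$

### 5.1 When Extrapolation Beats Counting

**Proposition 5.** Fix $\delta$, $\underline\alpha$ and $A$, and let $x\to\infty$. In parts (b) and (c), also fix $\delta_0\le1/8$. The sample complexity of $\mathcal P_A$ has the following properties.

(a) If $A(y)=be^{-\rho y}$ with $\rho>0$, and $\delta_0\to0$, then

$$N\sim\frac{(1+\rho)(1+2\rho)}{\rho^2}\,(be^b)^{1/\rho}\Big(\frac L\eta\Big)^{2+1/\rho}\log\frac1{\delta_0}.$$

(b) If $A(y)\sim by^{-\gamma}$ with $b,\gamma>0$, then

$$\log N\sim\begin{cases}(bL/\eta)^{1/\gamma},&\gamma>1,\\ \vartheta L,&\gamma=1,\\ L,&\gamma<1,\end{cases}$$

where $\vartheta\in(0,1)$ solves $1/\vartheta-1-\log\vartheta=\eta/b$.

(c) For any envelope $A$, we have $\limsup(\log N)/L<1$ if and only if $\sup_y yA(y)<\infty$.

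*Proof.* By Theorem 1, it suffices to evaluate $D$.

(a) For $0<\Delta\le2b$, put

$$G(\Delta)=\frac{e^{-b/\rho}}8\int_0^\infty(\Delta-2A(y))_+^2e^{-y}\,dy=\frac{\rho^2(be^b)^{-1/\rho}}{(1+\rho)(1+2\rho)}\Big(\frac\Delta2\Big)^{2+1/\rho}.$$

We show that $D\sim G(2\eta/\tau)$.

For the upper bound, take $\Delta=2\eta(1+\varepsilon)/\tau$, $h_0=1-\Delta+A$ and $h_1=\max(h_0,1-A)$. For large $\tau$, both laws lie in $\mathcal P_A$. Their hazards differ by $(\Delta-2A)_+$, which vanishes up to a point $v\asymp\log\tau$. The integral of this difference over $(0,\tau)$ is asymptotic to $\Delta\tau$, so the laws are separated.

Let $R$ have hazard $(h_0+h_1)/2$. Then $S_R(v)\sim e^{-v-b/\rho}$, and $h_R=1-\Delta/2$ beyond $v$. By (13), $\mathsf K(R\|P_i)\sim G(\Delta)$ for $i=0,1$. Thus $D\le(1+o(1))G(\Delta)$.

For the lower bound, take any separated pair with $\mathsf C\to0$, and let $\alpha_0,\alpha_1$ be its limiting indices. For each fixed $y$, we have $\int_0^y(h_1-h_0)\to0$. Hence

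$$2\eta\le|\alpha_1-\alpha_0|\tau+2\int_y^\infty A+o(1).$$

Since $y$ is arbitrary, eventually $|\alpha_1-\alpha_0|\ge\Delta':=2\eta(1-\varepsilon)/\tau$. It follows that $|h_1-h_0|\ge(\Delta'-2A)_+$. Where this bound is positive, $h_i\le1+\Delta'/2$. Also $S_i(y)\ge e^{-y-b/\rho}$ everywhere. The second identity in (13) gives $\mathsf C\ge\mathsf B\ge(1-o(1))G(\Delta')$. Now let $\varepsilon\downarrow0$.

(b), (c) Define $\Omega(v)=\int_v^\tau(A(v)+A(y))\,dy$. For $v=v(\tau)\le\tau$ with $v/\log\tau\to\infty$, we claim that

$$\begin{aligned}\Omega(v)>\eta\ &\Longrightarrow\ \log(1/D)\ge(1-o(1))v,\\ \limsup\Omega(v)<\eta\ &\Longrightarrow\ \log(1/D)\le(1+o(1))v.\end{aligned}\tag{14}$$

For the first implication, let both hazards equal $1-A(v)$ on $(0,v]$. Beyond $v$, let them equal $1+A(y)$ and $1-2A(v)-A(y)$. For large $v$, these laws belong to $\mathcal P_A$. Their values of $\log p_x$ differ by $2\Omega(v)$, so they are separated. Taking $R$ to be their common conditional law on $(0,v]$ gives $\mathsf C\le-\log(1-e^{-(1-A(v))v})$, as required.

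For the second, suppose that a separated pair has $\mathsf C\le e^{-(1+\varepsilon)v}$. For $y\le v+1$, we have $(\sqrt{S_0(y)}-\sqrt{S_1(y)})^2\le2\mathsf C$ and $S_i(y)\ge e^{-(1+o(1))v}$. Thus $|\int_0^y(h_1-h_0)|\le e^{-\varepsilon v/3}$ for large $\tau$. Applying this at $v$ and $v+1$ gives $|\alpha_1-\alpha_0|\le2A(v)+2e^{-\varepsilon v/3}$. Therefore, for large $\tau$,

$$\Big|\int_0^\tau(h_1-h_0)\Big|\le2\Omega(v)+(2\tau+1)e^{-\varepsilon v/3}<2\eta,$$

which contradicts separation. This proves (14).

If $\gamma>1$, then $\Omega((c\tau)^{1/\gamma})\to b/c$ for $c>0$. If $\gamma=1$, then $\Omega(c\tau)\to b(1/c-1-\log c)$ for $0<c<1$. If $\gamma<1$, then $\Omega(c\tau)\to\infty$ for $0<c<1$, while $\Omega(\tau)=0$. Part (b) follows from (14).

If $yA(y)\le b$ for all $y$, then $\Omega(c\tau)\le b(1/c-1-\log c)<\eta$ for some $c<1$. Otherwise $\tau A(\tau)\to\infty$ along a sequence. Along that sequence, $\Omega(c\tau)\ge(1-c)\tau A(\tau)\to\infty$ for every $c\in(0,1)$. Part (c) follows. □

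The exponent $2+1/\rho$ in (a) is the one suggested by the tail-index rate of Hall and Welsh (1984). For $\rho=\xi$, it equals the exponent $(1+2\xi)/\xi$ in Propositions 8 and 9 of Ahn et al. (2025). No estimator improves on it if only a second-order envelope is assumed.

**Remark 3 (A logarithmic perturbation of a Pareto tail).** Ahn et al. (2025) report that threshold fitting fails to reach 10% accuracy for the density proportional to $(\log(1+x)/(1+x))^3$. For that law, the local tail index of $X^2$ is $1-3/y+O(y^{-2})$. Its rescaled tail above a large fixed level therefore lies in a class $\mathcal P_A$ with $A(y)\sim3/y$. With $\delta=0.1$, part (b) gives $N=p^{-\vartheta+o(1)}$ with $\vartheta\approx0.983$. Asymptotically, every method that is reliable over this class needs almost the same power of $1/p$ as counting.

### 5.2 An Explicit Estimator

The estimator in Theorem 1 comes from a minimax theorem. For classes such as $\mathcal P_A$, a weighted Nelson–Aalen statistic attains the same sample size up to a universal factor. Its weights come from a convex program, adapted from the Poisson construction of Juditsky and Nemirovski (2009).

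Let $\mathcal H$ be a convex set of hazards of $\log X$ that is weak-* compact in $L^\infty(0,\infty)$ and bounded away from zero. Put $T(h)=\int_0^\tau h=\log(1/p_x)$ and $\ell=\log(4/\delta_0)$. Let $K=\lceil C_0\ell\rceil$ for a large universal constant $C_0$.

Take a pilot sample and an independent main sample of $\log X$, each of size $n\ge K$. Let $m'(y)$ and $m(y)$ count their points that are at least $y$. Let $Y_{(1)}>\dots>Y_{(n)}$ be the main sample. Define

$$w=\tfrac14m'\,\mathbf 1\{m'\ge K\},\qquad\mathcal H'=\{h\in\mathcal H:nS_h\le2\max(m',K)\text{ everywhere}\}.$$

For a bounded function $\psi$ and a number $s>0$, put

$$\hat T=\sum_{i=1}^n\frac{\psi(Y_{(i)})\,w(Y_{(i)})}i,\qquad\Psi_\pm=s\ell+\sup_{h\in\mathcal H'}\Big\{s\int w\,(e^{\pm\psi/s}-1)h\mp T(h)\Big\}.$$

**Proposition 6.** For any choice of $(\psi,s)$ made from the pilot sample, with probability at least $1-\delta_0$ the set $\mathcal H'$ is nonempty and

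$$\log(1/p_x)\in[\hat T-\Psi_+,\ \hat T+\Psi_-].$$

The length $\Psi_++\Psi_-$ is convex in $(\psi,s)$. There is a universal constant $C$ such that, if $n\ge C\ell/\min(D,1)$ and $\mathcal H'$ is nonempty, the infimum of this length is at most $2\eta$.

*Proof.* By Chernoff bounds for uniform order statistics, the following holds with probability at least $1-\delta_0/2$. For all $i\ge K/4$, the true survival function at the $i$-th largest point of either sample lies in $[2i/(3n),3i/(2n)]$. On this event, the true hazard $h$ lies in $\mathcal H'$ and $w\le m$.

Given the pilot, the main sample is a counting process with intensity $mh$. For bounded $\phi$ and the predictable weight $\omega=\min(1,w/\max(m,1))$, the exponential supermartingale inequality gives

$$\mathbb E\exp\Big\{\sum_i(\phi\omega)(Y_{(i)})-\int(e^{\phi\omega}-1)mh\Big\}\le1.$$

When $w\le m$, convexity gives $(e^{\phi\omega}-1)m\le w(e^\phi-1)$. Markov's inequality with $\phi=\pm\psi/s$ proves coverage, with an additional failure probability of $2e^{-\ell}=\delta_0/2$.

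The length is convex because $se^{\pm\psi/s}$ is jointly convex in $(\psi,s)$. Since $\mathcal H'$ is convex and weak-* compact, the minimax theorem and pointwise minimization over $\psi$ give

$$\inf_\psi(\Psi_++\Psi_-)=2s\ell+\sup_{h,g\in\mathcal H'}\Big\{T(g)-T(h)-s\int w(\sqrt h-\sqrt g)^2\Big\}.$$

By Lagrange duality, the infimum over $s$ is the supremum of $T(g)-T(h)$ subject to $\int w(\sqrt h-\sqrt g)^2\le2\ell$. Slater's condition holds at $h=g$.

For such a pair, split the second integral in (13) at the $K$-th largest pilot point. Below that point $S_h,S_g\le8w/n$, and at that point $S_h,S_g\le2K/n$. Hence $1-e^{-\mathsf B}\le(8\ell+2K)/n$. For large $C$, this gives $\mathsf C\le2\mathsf B<D$. The pair is therefore not separated, and $T(g)-T(h)\le2\eta$. □

An interval for $\log(1/p_x)$ with midpoint $c$ and length at most $2\eta$ yields the estimate $\sqrt{1-\delta^2}\,e^{-c}$. Its relative error is at most $\delta$ whenever the interval covers.

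## 6 CONCLUSION

For assumptions that are convex on a regular probability paper, the sample complexity of tail estimation reduces to a deterministic problem: finding the two least distinguishable laws with incompatible tail probabilities. The reduction loses only a constant factor for $\delta_0\le1/8$ and $D\le1$, and it becomes exact as $\delta_0$ and $D$ tend to zero. For von Mises classes, it identifies when any form of extrapolation can save a power of $1/p$ over counting.

Several limitations remain. The estimator attaining the sharp constant is not explicit, and the proof gives no practically useful rate for the $o(1)$ term. The results are worst-case statements for independent univariate data. The generalized Pareto family with unknown shape is not treated as a parametric model, since its natural paper depends on the shape.
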